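\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\DD}{\mathcal D}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\PP}{\mathbf P}
\newcommand{\PQ}{\mathbf P^{\perp}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Self-Scaling Coupled Resolvent Splitting (S-CABRA):\\ Convergence Rates for Every Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sums of maximal monotone and cocoercive operators, each acting on a subset of $p$ variables. Barkley and Bassett proved that their splitting algorithm CABRA converges weakly on these problems, with squared residuals $o(1/\nu)$. This bound and its accelerated versions control only a sum over all variables. We give a variant in which each variable adjusts its own diagonal scaling from local information. The iterates converge strongly. For every $q\ge2$, the consensus error in the $q$-mean and the dual residual in the conjugate mean are $O(1/\nu)$ at the last iterate, with constants independent of the number of variables and operators. In particular, if each resolvent involves a bounded number of variables and the blocks of a primal-dual solution are bounded, then every variable has consensus error $O(\log p/\nu)$. We show that fixed diagonal scalings can need $\Omega(p^{1/3})$ iterations to make any progress in this sense, even with momentum or anchoring. We also show that no deterministic resolvent method can improve on the conjugate pair of means.
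\end{abstract}

\section{Introduction}

This work concerns decentralized splitting for problems in which each operator sees only a few of the decision variables. We consider the inclusion
\begin{equation}\label{eq:problem}
\text{find } y\in\bigoplus_{k=1}^p\GG_k\quad\text{such that}\quad
0\in\sum_{i=1}^nR_i^*A_iR_iy+\sum_{j=1}^m(R_j')^*B_jR_j'y .
\end{equation}
Here the $\GG_k$ are real Hilbert spaces, $A_i$ is maximal monotone, $B_j$ is $\beta_j$-cocoercive, and the selection operators $R_i$ and $R_j'$ return subsets of $(y_1,\dots,y_p)$. Under a constraint qualification, the choice $A_i=\partial f_i$ and $B_j=\nabla g_j$ gives the convex problem of minimizing $\sum_if_i(R_iy)+\sum_jg_j(R_j'y)$.

Barkley and Bassett \cite{cabra} solve \eqref{eq:problem} with a family of algorithms called CABRA, in which each $A_i$ holds copies of only the variables it uses. Their main theorem \cite[Theorems 2, 4 and 5]{cabra} gives weak convergence of these copies to a solution. It also gives the rate $o(1/\nu)$ for the squared consensus error and the squared dual residual, each summed over all variables. Known acceleration schemes improve this rate to $O(1/\nu^2)$ or $o(1/\nu^2)$ \cite{sabach,lieder,kim,botnguyen,bcf}.

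The constants in these bounds are proportional to the squared distance to a solution, and so they grow with the problem. Suppose there are $S$ copies in total, and each block of the solution has norm of order one. For a particular variable, the accelerated bound then guarantees a consensus error of order $\sqrt S/\nu$. We show in Theorem \ref{thm:fixed} that polynomial growth in the problem size really occurs, because errors spread over many variables can collect at a single one.

Our main result removes this growth. We keep the backward step of CABRA, which has the form
\[
\bv x_i^\nu=J_{\alpha\bv D_i^{-1}A_i}\bigl(\hat{\bv x}_i^\nu+\bv D_i^{-1}[\hat{\bv u}_i^\nu-\alpha(\bv C\hat{\bv x}^\nu)_i]\bigr),
\]
where $\bv C$ collects the forward terms and $\bv D_i$ is diagonal. We let each entry of $\bv D_i$ grow with the residual of its own variable, and we form $\hat{\bv x}^\nu$ and $\hat{\bv u}^\nu$ by a nonlinear anchoring rule. For any $q\in[2,\infty)$, the resulting algorithm has the following properties (Theorem \ref{thm:main} and Corollary \ref{cor:max}).
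\begin{enumerate}
\item The primal and dual iterates converge strongly whenever \eqref{eq:problem} has a solution.
\item At every iteration, the $q$-mean of the consensus errors and the $\frac q{q-1}$-mean of the dual residuals are $O(1/\nu)$. The constants depend on the problem only through the $q$-mean of a solution and the largest number $\hat p$ of variables used by one $A_i$.
\item With $q=2+\ln S$, every variable has consensus error $O(\sqrt{\hat p}\,\log S/\nu)$.
\end{enumerate}
Theorem \ref{thm:lower} shows that the order $1/\nu$ and the relation between the two exponents are both optimal.

For $q=2$, strong convergence and the rate are available from Halpern's iteration. The contribution is the range $q>2$. It has three costs relative to \cite{cabra}. The algorithm stores three vectors per copy, so its lifting is not minimal. It uses the star communication pattern for each variable, where CABRA allows any connected graph. It also repeats some resolvent evaluations, although only finitely many over the whole run. On the other hand, it does not need the assumptions in \cite{cabra} that each variable enters two resolvents and that the forward steps can be sequenced between them.

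\subsection*{Notation}
We follow \cite{bc} for monotone operator theory. The resolvent of $A$ is $J_A=(\mathrm{Id}+A)^{-1}$. An operator $B$ is $\beta$-cocoercive if $\ip{Bx-Bx'}{x-x'}\ge\beta\norm{Bx-Bx'}^2$ for all $x$ and $x'$. We write $\psi^*$ for the convex conjugate of $\psi$, and $\norm\cdot$ always denotes a Hilbert norm.

Let $\mathcal K_i$ be the set of variables used by $A_i$, and let $\hat p=\max_i|\mathcal K_i|$. Let $\mathcal I_k$ and $\mathcal J_k$ index the operators $A_i$ and $B_j$ which use $y_k$. We set $n_k=|\mathcal I_k|$ and $S=\sum_kn_k$. We assume $n_k\ge1$, which can always be arranged by adding a zero operator on $\GG_k$.

\section{Background}

Frugal splittings evaluate each operator once per iteration. The study of their memory requirements began with Ryu \cite{ryu} and Malitsky and Tam \cite{mt}, and the averaged methods with minimal lifting are characterized in \cite{akerman}. Extensions to linear compositions appear in \cite{abt,dao,xue}, and CABRA \cite{cabra} treats selection operators. Variable step sizes and metrics are studied in \cite{cv,atenas}. These works carry out their analysis in Hilbert norms. Strong convergence can fail for the unmodified methods, even for Douglas--Rachford splitting on two normal cones \cite{bui}.

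Halpern's iteration converges strongly \cite{wittmann} and has residual $O(1/\nu)$ \cite{sabach,lieder}, and Kim \cite{kim} gives a proximal method with the same rate. The fast Krasnosel'ski\u{\i}--Mann method attains $o(1/\nu)$ \cite{botnguyen}, and \cite{bcf} applies it to graph-based splittings. These rates hold in a norm in which the iteration map is nonexpansive, and for a general monotone splitting this is a Hilbert norm. From this line of work we take the idea of summing the monotonicity inequalities of consecutive iterates with weights $\nu(\nu-1)$.

The closest earlier work on maximum norms is Sherman's area convexity \cite{sherman}, developed further in \cite{cst,jt}. For bilinear games between a box and a simplex, it gives a duality gap of order $\log p/\nu$ at averaged iterates. It does so by letting the dual variable reweight the primal metric, and we borrow this idea. The curvature property we need is also that of the Bellman function of Nazarov and Treil \cite{nt}, and our potential is a smooth function of the same kind. Passing a residual through the gradient of a potential is known as dual space preconditioning \cite{maddison}. Penalties which grow with the violation go back to the exponential method of multipliers \cite{tb}. To our knowledge, size-independent last-iterate residual bounds in these norms have not been obtained before for splitting general monotone operators with ordinary resolvents.

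Our second lower bound uses Nemirovski's resisting oracle \cite{nemirovski} and a chain which alternates between two operators, as in \cite{arjevani}.

\section{Self-Scaling Coupled Resolvent Splitting}\label{sec:alg}

We first describe the lifted space and the scalings. We then state the algorithm and its convergence theorem, whose supporting lemmas are proved in the appendix.

Let $\HH$ be the Hilbert space of tuples $\bv x=(\bv x_{ik})$ with $\bv x_{ik}\in\GG_k$ for $k\in\mathcal K_i$. We write $\bv x_i=(\bv x_{ik})_{k\in\mathcal K_i}$, $\bv A\bv x=(A_i\bv x_i)_i$, and $\bv Ry=(R_iy)_i$. The mean of the copies of variable $k$ is $\bar x_k=\frac1{n_k}\sum_{i\in\mathcal I_k}\bv x_{ik}$. Thus $\PP\bv x=\bv R\bar x$ is the orthogonal projection onto the consensus subspace, and we set $\PQ=\mathrm{Id}-\PP$. We measure lifted vectors by
\[
|\bv x|_k=\Bigl(\frac1{n_k}\sum_{i\in\mathcal I_k}\norm{\bv x_{ik}}^2\Bigr)^{1/2},\qquad
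[\bv x]_q=\Bigl(\frac1S\sum_{k=1}^pn_k|\bv x|_k^q\Bigr)^{1/q},\qquad
[\bv x]_\infty=\max_k|\bv x|_k .
\]
The consensus error of variable $k$ is $|\PQ\bv x|_k$. We have $\norm{\bv x}=\sqrt S\,[\bv x]_2$ and
\begin{equation}\label{eq:means}
[\bv x]_{q_1}\le[\bv x]_{q_2}\le S^{1/q_1-1/q_2}[\bv x]_{q_1}\qquad\text{for }1\le q_1\le q_2\le\infty .
\end{equation}

The forward operators are evaluated at the means, and their outputs are shared equally among the copies. Accordingly, we define
\[
(\bv C\bv x)_{ik}=\frac1{n_k}\sum_{j\in\mathcal J_k}(B_jR_j'\bar x)_k
\qquad\text{and}\qquad
L=\max_k\frac1{n_k}\sum_{j\in\mathcal J_k}\frac1{\beta_j}.
\]
A point $y^*$ solves \eqref{eq:problem} exactly when some $\bv w^*\in\bv A\bv Ry^*$ satisfies $\PP\bv w^*+\bv C\bv Ry^*=0$. We call $(y^*,\bv w^*)$ a primal-dual solution. For a fixed $\alpha>0$, let $\ZZ$ be the set of all vectors
\[
\bv z^*=\bv Ry^*+\alpha\PQ\bv w^*
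\]
formed from primal-dual solutions.

\subsection*{Scalings}
Fix $q\in[2,\infty)$ and a length scale $\mu>0$, and set
\[
r=\frac q{q-1},\qquad\omega=\hat p^{\,1-r/2}\le\sqrt{\hat p},\qquad\gamma=\frac1{200\,\omega}.
\]
For $\bv a\in\HH$, each variable $k$ computes the scalars
\begin{equation}\label{eq:scalars}
\eta_k=\Bigl(1+\frac{|\PQ\bv a|_k^2}{\mu^2}\Bigr)^{1/2},\quad
\sigma_k=1+\frac{\eta_k-1}{q-1},\quad
\rho_k=\Bigl(\frac{|\PP\bv a|_k^2}{\mu^2}+\sigma_k^{2q-2}\Bigr)^{1/2},\quad
t_k=\rho_k^{2-r}.
\end{equation}
All four are at least one. The number $t_k$ is the scaling of variable $k$. We also use the potential
\begin{equation}\label{eq:psi}
\psi(\bv a)=\frac{\gamma\mu^2}r\sum_{k=1}^pn_k(\rho_k^r-1),\qquad
\nabla\psi(\bv a)_{ik}=\frac\gamma{t_k}\Bigl((\PP\bv a)_{ik}+\frac{\sigma_k^{2q-3}}{\eta_k}(\PQ\bv a)_{ik}\Bigr).
\end{equation}
It grows like the $q$th power of $\PQ\bv a$ and like the $r$th power of $\PP\bv a$. Its curvature is $O(t_k)$ in the first of these directions and $O(1/t_k)$ in the second. A resolvent step with scaling $t_k$ can compensate for exactly this pair of curvatures.

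\begin{algorithm}[ht]
\caption{S-CABRA}\label{alg}
\begin{algorithmic}[1]
\Require $q\in[2,\infty)$; $\mu>0$; $\alpha>0$ with $\alpha L\le\frac14$.
\State $\bv z^0=\bv a^0=\bv v^0=0$
\For{$\nu=1,2,\dots$}
\State Compute each $t_k$ from $\bv a^{\nu-1}$ by \eqref{eq:scalars}.
\State $\bv v^\nu=\frac{\nu-1}{\nu+1}\bv v^{\nu-1}+\frac2{\nu+1}\nabla\psi(\bv a^{\nu-1})$ and $\hat{\bv z}^\nu=\bv v^\nu+\frac{\nu-1}\nu(\bv z^{\nu-1}-\bv v^{\nu-1})$\label{st:anchor}
\State $\hat{\bv x}^\nu=\PP\hat{\bv z}^\nu-\frac1\nu\PQ\bv a^{\nu-1}$ and $\hat{\bv u}^\nu=\PQ\hat{\bv z}^\nu-\frac1\nu\PP\bv a^{\nu-1}$\label{st:predict}
\For{$i=1,\dots,n$ in parallel}
\State For $\lambda_i=1,2,4,\dots$, set $\bv D_i=\diag(t_k+\lambda_i)_{k\in\mathcal K_i}$ and compute\label{st:res}
\[\bv x_i^\nu=J_{\alpha\bv D_i^{-1}A_i}\bigl(\hat{\bv x}_i^\nu+\bv D_i^{-1}[\hat{\bv u}_i^\nu-\alpha(\bv C\hat{\bv x}^\nu)_i]\bigr),\]
\Statex \hspace{3em}stopping at the first $\lambda_i$ with $(\nu\norm{\bv x_i^\nu-\hat{\bv x}_i^\nu}/\mu)^{q-2}\le\lambda_i$.
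\State $\bv u_i^\nu=\hat{\bv u}_i^\nu-\bv D_i(\bv x_i^\nu-\hat{\bv x}_i^\nu)$\label{st:u}
\EndFor
\State $\bv z^\nu=\PP\bv x^\nu+\PQ\bv u^\nu$ and $\bv a^\nu=-\nu(\PP\bv u^\nu+\PQ\bv x^\nu)$\label{st:update}
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg}, every computation is local to one variable or one operator. Each $B_j$ is evaluated once per iteration, and the search in step \ref{st:res} needs no communication. For $q=2$, the first trial is always accepted. The resolvent step produces
\begin{equation}\label{eq:w}
\bv w^\nu=\tfrac1\alpha\bv u^\nu-\bv C\hat{\bv x}^\nu\in\bv A\bv x^\nu .
\end{equation}
If $\bv b_j^\nu$ denotes the value of $B_j$ computed in iteration $\nu$, then
\[
|\PP\bv u^\nu|_k=\frac\alpha{n_k}\Bigl\lVert\Bigl(\sum_iR_i^*\bv w_i^\nu+\sum_j(R_j')^*\bv b_j^\nu\Bigr)_k\Bigr\rVert .
\]
Thus $\PQ\bv x^\nu$ and $\PP\bv u^\nu$ are the consensus error and, up to the factors $\alpha/n_k$, the dual residual of \cite{cabra}.

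\begin{theorem}\label{thm:main}
Suppose \eqref{eq:problem} has a solution. Take any $\bv z^*\in\ZZ$, set $\kappa=400\,\omega[\bv z^*]_q/\mu$, and let $M\ge1$ solve $M^{q-1}(M-\kappa)=1$. Then $M\le1+\kappa$, and $M^q\le2$ whenever $\kappa\le\frac12$. Algorithm \ref{alg} is well defined and has the following properties.
\begin{enumerate}
\item $(\bv x^\nu)$ converges strongly to $\bv Ry^\dagger$, where $y^\dagger$ solves \eqref{eq:problem}.
\item $(\bv w^\nu)$ converges strongly to a point $\bv w^\dagger$ such that $(y^\dagger,\bv w^\dagger)$ is a primal-dual solution.
\item $[\PQ\bv x^\nu]_q\le(q-1)\mu M/\nu$ for all $\nu\ge1$.
\item $[\PP\bv u^\nu]_r\le\mu M^{q-1}/\nu$ for all $\nu\ge1$.
\item The number of rejected trials in step \ref{st:res}, summed over all operators and all iterations, is at most $\kappa M^{q-1}S/50$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $M^{q-1}(M-\kappa)$ is at most one at $M=1$, and it increases strictly to infinity where it is positive. Hence $M$ exists and is unique. We have $M-\kappa=M^{1-q}\le1$. If $\kappa\le\frac12$, then $M^q=1+\kappa M^{q-1}\le1+M^q/2$.

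Lemma \ref{lem:search} shows that step \ref{st:res} terminates. Lemma \ref{lem:bregman} bounds the second-order change in $\psi$ by a quantity produced in that step, and Lemma \ref{lem:energy} uses this bound to construct a decreasing energy. Statements 3--5 are then Lemma \ref{lem:rates}, and statements 1 and 2 are Lemma \ref{lem:strong}.
\end{proof}

By \eqref{eq:means}, both squared residuals of \cite{cabra} are $O(1/\nu^2)$ for every choice of $q$ and $\mu$. A logarithmic choice of $q$ gives a bound for each individual variable.

\begin{corollary}\label{cor:max}
Let $q=2+\ln S$ and $\bv z^*\in\ZZ$. For every $\mu>0$ and $\nu\ge1$,
\[
\max_k|\PQ\bv x^\nu|_k\le\frac{e(1+\ln S)\bigl(\mu+400\sqrt{\hat p}\,[\bv z^*]_\infty\bigr)}\nu .
\]
If $\mu\ge800\sqrt{\hat p}\,[\bv z^*]_\infty$, then also $[\PP\bv u^\nu]_1\le2\mu/\nu$, and at most $S/50$ trials are ever rejected.
\end{corollary}

\begin{proof}
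Apply Theorem \ref{thm:main} and \eqref{eq:means}, using $S^{1/q}\le e$.
\end{proof}

Neither convergence nor the first bound in the corollary requires an estimate of the solution. Such an estimate is used only to keep the constants in statements 4 and 5 small. We have not optimized the numerical constants.

As an example, consider a stochastic program with $T$ stages and $n$ scenarios. Assign one variable to each node of the scenario tree and one operator $A_i$ to each scenario. Then $\hat p=T$ and $S=nT$. If $[\bv z^*]_\infty$ and $\mu$ are of order one, the root mean square violation of nonanticipativity is $O(\sqrt T\log(nT)/\nu)$ at every node of the tree.

\section{Limits of Parameter Adaptation}\label{sec:limits}

We now give two lower bounds, both with $m=0$, $\alpha=1$, and $n_k=2$ for all $k$. Their proofs are in the appendix.

\subsection{Fixed Diagonal Scaling}
Suppose the operators form two groups, and each variable is used once by each group. Let $A_{(1)}$ and $A_{(2)}$ be the product operators of the two groups. For a positive diagonal matrix $\tau=\diag(\tau_k)$ and real coefficients $\gamma_{\nu j}$, consider the method with $s^0=0$ and
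\begin{equation}\label{eq:fixed}
\begin{gathered}
x_{(1)}^\nu=(\tau+A_{(1)})^{-1}s^\nu,\qquad
x_{(2)}^\nu=(\tau+A_{(2)})^{-1}(2\tau x_{(1)}^\nu-s^\nu),\\
s^{\nu+1}=-\sum_{j=0}^\nu\gamma_{\nu j}\,\tau\,(x_{(1)}^j-x_{(2)}^j).
\end{gathered}
\end{equation}
With $\gamma_{\nu j}=\gamma_j$, this is CABRA with matrices $Z_k=W_k=\tau_k\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Other coefficients give its Halpern and fast Krasnosel'ski\u{\i}--Mann accelerations.

\begin{theorem}\label{thm:fixed}
For every $N\ge1$ there is a selection structure of this kind, with $\GG_k=\R$, $\hat p=4$, and $p\le16(N+2)^3$, which has the following property. For every choice of $\tau$ and $(\gamma_{\nu j})$, there are maximal monotone operators $A_i$ and a point $\bv z^*\in\ZZ$ such that
\[
[\bv z^*]_\infty\le1\qquad\text{and}\qquad\max_k\bigl|(x_{(1)}^N-x_{(2)}^N)_k\bigr|\ge1 .
\]
\end{theorem}

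On the same instances, Corollary \ref{cor:max} bounds the disagreement of S-CABRA at iteration $N$ by $O(\log N/N)$.

\subsection{Conjugate Exponents}
As $q$ grows, Theorem \ref{thm:main} measures the dual residual in a weaker mean. This cannot be avoided. In this subsection, $q$ and $r$ are independent exponents.

A \emph{call} to $A_i$ supplies a vector $b$ and a positive diagonal scaling $D$ with one scalar per variable. It returns the pair $(x,w)$ with $w\in A_ix$ and $Dx+w=b$. An \emph{$N$-call method} is a deterministic procedure which calls each $A_i$ at most $N$ times and outputs one returned pair $(\bv x_i,\bv w_i)$ for each $i$. It may use unlimited memory and centralized computation.

\begin{theorem}\label{thm:lower}
Let $q,r\in[1,\infty]$ satisfy $\theta=\frac12(1-\frac1q-\frac1r)\ge0$, and let $h\ge0$ and $N\ge1$ be integers. There is a selection structure with $p=3\cdot2^h$, $\hat p\le3$, and finite-dimensional spaces $\GG_k$ which has the following property. For every $N$-call method, there are maximal monotone operators $A_i$ and a point $\bv z^*\in\ZZ$ such that $[\bv z^*]_\infty\le1$ and
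\[
\max\bigl\{[\PQ\bv x]_q,[\PP\bv w]_r\bigr\}\ge\frac1{12}\Bigl(\sqrt N\sum_{j=0}^h2^{-j\theta}+2N\,2^{-h\theta}\Bigr)^{-1}.
\]
\end{theorem}

For $N\ge p$, the right side is at least $c_\theta p^\theta/N$, where $c_\theta>0$ depends only on $\theta$. A size-independent rate $O(1/N)$ therefore requires $\frac1q+\frac1r\ge1$. For conjugate exponents, the order $1/N$ is optimal.

The factor $p^\theta$ is also sharp when $r\le q$ and $\theta>0$. To see this, run Algorithm \ref{alg} with the exponent $\tilde q\ge2$ given by $1/\tilde q=1/q+\theta$. Its conjugate $\tilde r$ satisfies $1/\tilde r=1/r+\theta$. Theorem \ref{thm:main} and \eqref{eq:means} then bound both residuals by $O(p^\theta/\nu)$.

\section{Conclusion}

Letting each variable choose its own scaling extends the convergence theory of CABRA from the quadratic mean to every pair of conjugate means with $q\ge2$. The resulting algorithm converges strongly and has the optimal last-iterate order. It controls the consensus error of every variable with only a logarithmic dependence on the size of the problem, which the fixed-scaling methods \eqref{eq:fixed} cannot do.

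We do not know whether the same bounds are possible with minimal lifting, or whether the factors $\log S$ and $\sqrt{\hat p}$ in Corollary \ref{cor:max} are necessary.

\appendix
\section{Appendix}

This appendix proves the lemmas used in Theorem \ref{thm:main}, and then the two lower bounds.

Replacing $A_i$ by $\mu^{-1}A_i(\mu\,\cdot)$ and $B_j$ by $\mu^{-1}B_j(\mu\,\cdot)$ preserves the constants $\beta_j$. Running the algorithm on this problem with unit length scale divides all iterates by $\mu$. We therefore take $\mu=1$.

Let $\bv D$ collect the scalings accepted in iteration $\nu$, and define
\[
\bv d^\nu=\nu(\bv x^\nu-\hat{\bv x}^\nu),\qquad
\bv e^\nu=\nu(\bv z^\nu-\hat{\bv z}^\nu),\qquad
E_\nu=\ip{\bv d^\nu}{\bv D\bv d^\nu}=\sum_{i,k}(t_k+\lambda_i)\norm{\bv d_{ik}^\nu}^2 .
\]
We set $E_0=0$ and note that $E_\nu\ge2\norm{\bv d^\nu}^2$. Steps \ref{st:predict}, \ref{st:u} and \ref{st:update} give
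\begin{equation}\label{eq:increments}
\bv a^\nu-\bv a^{\nu-1}=\PP\bv D\bv d^\nu-\PQ\bv d^\nu,\qquad
\bv e^\nu=\PP\bv d^\nu-\PQ\bv D\bv d^\nu,\qquad
\ip{\bv a^\nu-\bv a^{\nu-1}}{\bv e^\nu}=E_\nu .
\end{equation}

\subsection*{Estimates for the scalings}

We begin with the search in step \ref{st:res}.

\begin{lemma}\label{lem:search}
The search terminates. If the accepted value satisfies $\lambda_i\ge2$, then $\norm{\bv d_i^\nu}>\frac12$ and $\lambda_i^{r-1}\le2\norm{\bv d_i^\nu}^{2-r}$.
\end{lemma}

\begin{proof}
Let $d'$ and $d$ be the values of $\bv d_i^\nu$ for the trials $\lambda$ and $2\lambda$, and let $T=\diag(t_k)_{k\in\mathcal K_i}$. Monotonicity of $A_i$ gives
\[
\ip{d-d'}{(T+\lambda)d'-(T+2\lambda)d}\ge0 .
\]
Since $T$ is positive, it follows that $\ip{d-d'}{d'-2d}\ge0$. Hence $2\norm d^2+\norm{d'}^2\le3\norm d\norm{d'}$, which means
\[
\norm d\le\norm{d'}\le2\norm d .
\]
The first inequality shows that the search terminates. If $\lambda_i\ge2$ is accepted, then the preceding trial was rejected, so $q>2$ and $\norm{d'}^{q-2}>\lambda_i/2\ge1$. Thus $\norm{\bv d_i^\nu}>\frac12$ and $\lambda_i<2^{q-1}\norm{\bv d_i^\nu}^{q-2}$. We raise the last inequality to the power $r-1=1/(q-1)$ and use $(q-2)/(q-1)=2-r$.
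\end{proof}

We next consider a single term of $\psi$. For $\xi$ and $\zeta$ in Hilbert spaces, let
\[
\eta=(1+\norm\zeta^2)^{1/2},\qquad\sigma=1+\frac{\eta-1}{q-1},\qquad H=\sigma^{q-1},\qquad\rho=(\norm\xi^2+H^2)^{1/2},
\]
and set $\Psi(\xi,\zeta)=\rho^r/r$ and $t=\rho^{2-r}$. Since $q\ge2$, we have
\begin{equation}\label{eq:elementary}
\sigma\le\eta\le\min\{(q-1)\sigma,H\}\qquad\text{and}\qquad\sigma^{q-2}\le t ,
\end{equation}
where $\eta\le H$ is Bernoulli's inequality.

\begin{lemma}\label{lem:Psi}
The function $\Psi$ is convex, and $\nabla\Psi$ is Lipschitz on bounded sets. For fixed $(\xi,\zeta)$, the remainder
\[
\DD(\delta,\epsilon)=\Psi(\xi+\delta,\zeta+\epsilon)-\Psi(\xi,\zeta)-\ip{\nabla\Psi(\xi,\zeta)}{(\delta,\epsilon)}
\]
satisfies
\[
\DD(\delta,0)\le\min\Bigl\{\frac{\norm\delta^2}{2t},\,3\norm\delta^r\Bigr\}\qquad\text{and}\qquad
\DD(0,2\epsilon)\le46\bigl(t\norm\epsilon^2+\norm\epsilon^q\bigr).
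\]
\end{lemma}

\begin{proof}
The function $H$ is convex in $\zeta$. The function $\rho^r$ is convex in $(\xi,H)$ and nondecreasing in $H\ge0$. Hence $\Psi$ is convex. Since $\eta,\sigma,\rho\ge1$, its second derivative exists and is bounded on bounded sets.

Concavity of $s\mapsto s^{r/2}$ gives
\[
\Psi(\xi+\delta,\zeta)\le\Psi(\xi,\zeta)+\tfrac12\rho^{r-2}\bigl(2\ip\xi\delta+\norm\delta^2\bigr),
\]
so $\DD(\delta,0)\le\norm\delta^2/(2t)$. If $\norm\delta\le\rho$, this is at most $\norm\delta^r/2$. If $\norm\delta>\rho$, then
\[
\DD(\delta,0)\le(\rho+\norm\delta)^{r-1}\norm\delta+\rho^{r-1}\norm\delta\le3\norm\delta^r .
\]

Now differentiate in $\zeta$ along a unit vector. We have $|\eta'|\le1$ and $0\le\eta''\le1/\eta\le1/\sigma$. Hence $|H'|\le\sigma^{q-2}$ and
\[
0\le H''=\tfrac{q-2}{q-1}\sigma^{q-3}(\eta')^2+\sigma^{q-2}\eta''\le2\sigma^{q-3}.
\]
Using $r\le2$ and $\rho^{r-2}\le\sigma^{2-q}$, we obtain
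\[
\Psi''\le\rho^{r-2}\bigl((H')^2+HH''\bigr)\le3\sigma^{q-2}.
\]
On the segment from $\zeta$ to $\zeta+2\epsilon$, the value of $\sigma$ is at most
\[
\sigma(\zeta)+\frac{2\norm\epsilon}{q-1}\le\Bigl(1+\frac2{q-1}\Bigr)\max\{\sigma(\zeta),\norm\epsilon\}.
\]
So $\Psi''\le3e^2(t+\norm\epsilon^{q-2})$ on this segment, where $t$ is evaluated at $(\xi,\zeta)$. Taylor's formula and $6e^2<46$ finish the proof.
\end{proof}

Combining these two lemmas gives the estimate on which the proof rests.

\begin{lemma}\label{lem:bregman}
For all $\nu\ge1$,
\[
\psi(\bv a^\nu)-\psi(\bv a^{\nu-1})-\ip{\nabla\psi(\bv a^{\nu-1})}{\bv a^\nu-\bv a^{\nu-1}}\le\tfrac14E_\nu .
\]
\end{lemma}

\begin{proof}
We write $\bv d=\bv d^\nu$. Give the copies of variable $k$ the Hilbert norm $|\cdot|_k$, so that the constant tuples form an isometric copy of $\GG_k$. Let $\DD_k$ be the remainder of Lemma \ref{lem:Psi}, with $\xi$ and $\zeta$ the $k$th blocks of $\PP\bv a^{\nu-1}$ and $\PQ\bv a^{\nu-1}$. By \eqref{eq:increments}, the left side of the claim equals $\gamma\sum_kn_k\DD_k(\delta_k,\epsilon_k)$, where
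\[
\delta_k=\frac1{n_k}\sum_{i\in\mathcal I_k}(t_k+\lambda_i)\bv d_{ik}\qquad\text{and}\qquad|\epsilon_k|_k\le|\bv d|_k .
\]
Since $\DD_k$ is convex,
\begin{equation}\label{eq:split}
n_k\DD_k(\delta_k,\epsilon_k)\le\frac{n_k}2\DD_k(0,2\epsilon_k)+\frac14\sum_{i\in\mathcal I_k}\DD_k(4t_k\bv d_{ik},0)+\frac14\sum_{i\in\mathcal I_k}\DD_k(4\lambda_i\bv d_{ik},0).
\end{equation}
We bound the three terms with Lemma \ref{lem:Psi}.

Jensen's inequality and the acceptance test give
\[
n_k|\bv d|_k^q\le\sum_{i\in\mathcal I_k}\norm{\bv d_{ik}}^q\le\sum_{i\in\mathcal I_k}\lambda_i\norm{\bv d_{ik}}^2 .
\]
So the first terms of \eqref{eq:split} sum over $k$ to at most $23E_\nu$. The second terms sum to at most $2\sum_{i,k}t_k\norm{\bv d_{ik}}^2$.

We sum the third terms over $k\in\mathcal K_i$ for a fixed $i$. If $\lambda_i=1$, the quadratic bound and $t_k\ge1$ give at most $2\norm{\bv d_i}^2$. If $\lambda_i\ge2$, then H\"older's inequality and Lemma \ref{lem:search} give at most
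\[
12\lambda_i^r\sum_{k\in\mathcal K_i}\norm{\bv d_{ik}}^r\le12\,\omega\lambda_i^r\norm{\bv d_i}^r\le24\,\omega\lambda_i\norm{\bv d_i}^2 .
\]
The total is at most $47\omega E_\nu$, and $47\omega\gamma\le\frac14$.
\end{proof}

\subsection*{Proof of convergence}

We first record an inequality for the forward terms. For $\bv x,\bv x',\bv c\in\HH$, write $\delta_j=B_jR_j'\bar x-B_jR_j'\bar x'$. Cocoercivity gives
\begin{equation}\label{eq:forward}
\ip{\bv C\bv x-\bv C\bv x'}{\bv x-\bv x'+\bv c}\ge\sum_j\bigl(\beta_j\norm{\delta_j}^2+\ip{\delta_j}{R_j'\bar c}\bigr)\ge-\sum_j\frac{\norm{R_j'\bar c}^2}{4\beta_j}\ge-\frac L4\norm{\bv c}^2 .
\end{equation}
We also use the identity
\begin{equation}\label{eq:swap}
\ip{\PP\bv u+\PQ\bv x}{\PP\bv x+\PQ\bv u}=\ip{\bv u}{\bv x}.
\end{equation}

By \eqref{eq:elementary} we have $\rho_k\ge|\bv a|_k$. So $\psi$ grows faster than linearly, and $\psi^*$ is finite. Also $\psi\ge\psi(0)=0$, so $\psi^*(0)=0$. We define the Fenchel--Young gap and the energy by
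\begin{gather*}
\Gamma(\bv a,\bv z)=\psi(\bv a)+\psi^*(\bv z)-\ip{\bv a}{\bv z}\ge0,\qquad G_\nu=\Gamma(\bv a^\nu,\bv v^\nu),\\
V_\nu=\psi(\bv a^\nu)-\ip{\bv a^\nu}{\bv z^\nu}+G_\nu+\tfrac18E_\nu .
\end{gather*}
In particular, $V_0=0$.

\begin{lemma}\label{lem:energy}
For all $\nu\ge1$ and $\bv z^*\in\ZZ$,
\begin{align}
V_\nu&\le V_{\nu-1}-\tfrac14E_\nu-\tfrac2{\nu+1}G_{\nu-1},\label{eq:decrease}\\
V_\nu&\ge\psi(\bv a^\nu)-\ip{\bv a^\nu}{\bv z^*}+G_\nu .\label{eq:below}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta$ denote the change from iteration $\nu-1$ to iteration $\nu$, and let $\bv g=\nabla\psi(\bv a^{\nu-1})$. Step \ref{st:anchor} gives
\begin{equation}\label{eq:pi}
\boldsymbol\pi:=\nu\bv z^\nu-(\nu-1)\bv z^{\nu-1}=\nu\bv v^\nu-(\nu-1)\bv v^{\nu-1}+\bv e^\nu=2\bv g-\bv v^\nu+\bv e^\nu .
\end{equation}
Expanding the inner products shows that
\[
\Delta\ip{\bv a}{\bv z}-\ip{\Delta\bv a}{\boldsymbol\pi}=\ip{\nu\bv a^{\nu-1}-(\nu-1)\bv a^\nu}{\Delta\bv z}.
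\]
The right side vanishes for $\nu=1$. For $\nu\ge2$, step \ref{st:update} and \eqref{eq:swap} show that it equals $\nu(\nu-1)\ip{\Delta\bv u}{\Delta\bv x}$. By \eqref{eq:w}, monotonicity of $\bv A$, and \eqref{eq:forward}, this is at least
\[
-\frac{\alpha L}4\nu(\nu-1)\Bigl\lVert\frac{\bv d^\nu}\nu-\frac{\bv d^{\nu-1}}{\nu-1}\Bigr\rVert^2
\ge-\frac{\alpha L}2\bigl(\norm{\bv d^\nu}^2+2\norm{\bv d^{\nu-1}}^2\bigr)\ge-\frac18(E_\nu+E_{\nu-1}).
\]
Together with \eqref{eq:increments} and \eqref{eq:pi}, we obtain
\begin{equation}\label{eq:one}
-\Delta\ip{\bv a}{\bv z}\le-\ip{\Delta\bv a}{2\bv g-\bv v^\nu}-E_\nu+\tfrac18(E_\nu+E_{\nu-1}).
\end{equation}

The function $\Gamma(\bv a^{\nu-1},\cdot)$ is convex and vanishes at $\bv g$. Hence $\Gamma(\bv a^{\nu-1},\bv v^\nu)\le\frac{\nu-1}{\nu+1}G_{\nu-1}$, and so
\begin{equation}\label{eq:two}
\Delta G\le\Delta\psi(\bv a)-\ip{\Delta\bv a}{\bv v^\nu}-\tfrac2{\nu+1}G_{\nu-1}.
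\end{equation}
Lemma \ref{lem:bregman} gives $2\Delta\psi(\bv a)\le2\ip{\Delta\bv a}{\bv g}+\frac12E_\nu$. When we add this to \eqref{eq:one} and \eqref{eq:two}, the inner products on the right cancel. Adding $\frac18(E_\nu-E_{\nu-1})$ to both sides gives \eqref{eq:decrease}.

Next let $\bv z^*$ come from $(y^*,\bv w^*)$, and set $\bv x^*=\bv Ry^*$ and $\bv u^*=\alpha(\bv w^*+\bv C\bv x^*)$. Then $\PQ\bv x^*=\PP\bv u^*=0$ and $\bv z^*=\bv x^*+\bv u^*$. By \eqref{eq:swap}, monotonicity, and \eqref{eq:forward},
\[
-\ip{\bv a^\nu}{\bv z^\nu-\bv z^*}=\nu\ip{\bv u^\nu-\bv u^*}{\bv x^\nu-\bv x^*}\ge-\frac{\alpha L}{4\nu}\norm{\bv d^\nu}^2\ge-\frac18E_\nu .
\]
This proves \eqref{eq:below}.
\end{proof}

The rates follow from the energy inequality.

\begin{lemma}\label{lem:rates}
Statements 3--5 of Theorem \ref{thm:main} hold. Moreover, $\sum_\nu E_\nu<\infty$ and $\liminf_\nu G_\nu=0$.
\end{lemma}

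\begin{proof}
Summing \eqref{eq:decrease} and applying \eqref{eq:below} gives
\begin{equation}\label{eq:master}
\psi(\bv a^\nu)+\sum_{j=1}^\nu\Bigl(\frac14E_j+\frac2{j+1}G_{j-1}\Bigr)\le\ip{\bv a^\nu}{\bv z^*}.
\end{equation}
Evaluate the scalars \eqref{eq:scalars} at $\bv a^\nu$, and define $M_\nu\ge1$ by $M_\nu^q=\frac1S\sum_kn_k\rho_k^r$. Since $|\bv a^\nu|_k\le\rho_k$, we have $[\bv a^\nu]_r\le M_\nu^{q-1}$. H\"older's inequality then gives
\begin{equation}\label{eq:holder}
\ip{\bv a^\nu}{\bv z^*}\le SM_\nu^{q-1}[\bv z^*]_q=\tfrac12\gamma\kappa SM_\nu^{q-1}.
\end{equation}
On the other hand, $\psi(\bv a^\nu)\ge\frac12\gamma S(M_\nu^q-1)$. So $M_\nu^{q-1}(M_\nu-\kappa)\le1$, and therefore $M_\nu\le M$.

Statement 4 follows from $\nu[\PP\bv u^\nu]_r=[\PP\bv a^\nu]_r\le M_\nu^{q-1}$. By \eqref{eq:elementary},
\[
\nu|\PQ\bv x^\nu|_k=|\PQ\bv a^\nu|_k\le(q-1)\sigma_k\le(q-1)\rho_k^{r/q},
\]
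and taking the $q$-mean proves statement 3.

Inequalities \eqref{eq:master} and \eqref{eq:holder} also give $\sum_\nu E_\nu\le2\gamma\kappa SM^{q-1}$ and $\sum_\nu G_{\nu-1}/(\nu+1)<\infty$. The latter forces $\liminf G_\nu=0$. In a given iteration, operator $i$ rejects $\log_2\lambda_i$ trials. If this number is positive, then Lemma \ref{lem:search} gives
\[
\log_2\lambda_i\le\lambda_i/2\le2\lambda_i\norm{\bv d_i^\nu}^2 .
\]
So the total number of rejections is at most $2\sum_\nu E_\nu\le\kappa M^{q-1}S/50$.
\end{proof}

It remains to prove convergence of the iterates.

\begin{lemma}\label{lem:strong}
Statements 1 and 2 of Theorem \ref{thm:main} hold.
\end{lemma}

\begin{proof}
The operator $\bv C$ is monotone and Lipschitz, so $\alpha(\bv A+\bv C)$ is maximal monotone \cite[Corollaries 20.28 and 25.5]{bc}. Its partial inverse $\mathcal M$ has graph
\[
\bigl\{(\PP\bv x+\PQ\bv u,\ \PP\bv u+\PQ\bv x):\bv u\in\alpha(\bv A+\bv C)\bv x\bigr\}
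\]
and is also maximal monotone \cite{spingarn}. Its zero set is $\ZZ$, which is therefore closed and convex. Since $\psi$ is bounded on bounded sets, $\psi^*$ is coercive. It is also convex and lower semicontinuous, so it attains its minimum over $\ZZ$ at some point $\bv z^\dagger$. We show that $\bv z^\nu\to\bv z^\dagger$.

By Lemma \ref{lem:rates}, the sequence $(\bv a^\nu)$ is bounded. Hence so are $(\bv v^\nu)$ and the numbers $t_k$. The same lemma gives $\bv d^\nu\to0$, and $\lambda_i=1$ for all large $\nu$. Thus $\bv e^\nu\to0$ by \eqref{eq:increments}. Summing \eqref{eq:pi} then yields
\[
\bv z^\nu-\bv v^\nu=\frac1\nu\sum_{j=1}^\nu\bv e^j\to0 .
\]
Since $\PQ\bv C=0$, inclusion \eqref{eq:w} gives
\[
-\tfrac1\nu\bv a^\nu+\alpha(\bv C\bv x^\nu-\bv C\hat{\bv x}^\nu)\in\mathcal M\bv z^\nu ,
\]
and the left side tends to zero in norm. The graph of a maximal monotone operator is sequentially closed in the weak-strong topology. So every weak cluster point of $(\bv v^\nu)$ lies in $\ZZ$, and consequently $\liminf\psi^*(\bv v^\nu)\ge\psi^*(\bv z^\dagger)$.

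The energy can be written as
\[
V_\nu=2G_\nu-\psi^*(\bv v^\nu)-\ip{\bv a^\nu}{\bv z^\nu-\bv v^\nu}+\tfrac18E_\nu .
\]
It is nonincreasing, and $G_\nu\to0$ along a subsequence. Hence $\lim V_\nu\le-\psi^*(\bv z^\dagger)$. Applying \eqref{eq:below} at $\bv z^\dagger$ gives
\[
\Gamma(\bv a^\nu,\bv z^\dagger)+\Gamma(\bv a^\nu,\bv v^\nu)\le V_\nu+\psi^*(\bv z^\dagger),
\]
so both gaps tend to zero.

Let $K$ be a Lipschitz constant of $\nabla\psi$ on a ball which contains all points within distance one of the sequence $(\bv a^\nu)$. For any $\bv z$,
\[
\Gamma(\bv a^\nu,\bv z)\ge\sup_{\norm{\bv c}\le1}\bigl(\ip{\bv z-\nabla\psi(\bv a^\nu)}{\bv c}-\tfrac K2\norm{\bv c}^2\bigr).
\]
Therefore $\bv z^\dagger-\nabla\psi(\bv a^\nu)\to0$ and $\bv v^\nu-\nabla\psi(\bv a^\nu)\to0$ in norm. This proves $\bv z^\nu\to\bv z^\dagger$.

Finally, $\bv x^\nu=\PP\bv z^\nu-\frac1\nu\PQ\bv a^\nu\to\PP\bv z^\dagger$ and $\bv u^\nu=\PQ\bv z^\nu-\frac1\nu\PP\bv a^\nu\to\PQ\bv z^\dagger$. Let $(y^\dagger,\bv w^\dagger)$ be the primal-dual solution which defines $\bv z^\dagger$. Then $\PP\bv z^\dagger=\bv Ry^\dagger$, and \eqref{eq:w} gives $\bv w^\nu\to\PQ\bv w^\dagger-\bv C\bv Ry^\dagger=\bv w^\dagger$.
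\end{proof}

\subsection*{Proofs of the lower bounds}

Both constructions use Minty's parametrization. Given positive weights $\tau=\diag(\tau_k)$, we define the \emph{input} and \emph{output} of a pair $(x,w)$ by
\begin{equation}\label{eq:waves}
\mathrm{in}=\tau^{1/2}x+\tau^{-1/2}w\qquad\text{and}\qquad\mathrm{out}=\tau^{1/2}x-\tau^{-1/2}w .
\end{equation}
If $F$ is nonexpansive and defined everywhere, then the pairs with $\mathrm{out}=F(\mathrm{in})$ form the graph of a maximal monotone operator \cite[Chapter 23]{bc}.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Choose $h$ with $4(N+1)^2\le2^h<8(N+1)^2$. The variables are pairs $(\ell,b)$, where the layer $\ell$ is taken modulo $2N+4$ and $b$ is a binary word of length $h$. Thus $p\le16(N+2)^3$. For each $\ell$ and each word $c$ of length $h-1$, there is an operator $(\ell,c)$ with variables
\[
(\ell,0c),\quad(\ell,1c),\quad(\ell+1,c0),\quad(\ell+1,c1).
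\]
The first group consists of the operators with $\ell$ odd, and the second of those with $\ell$ even.

Let $k_0$ minimize $\tau_k$. The structure and the groups are preserved by even shifts of $\ell$. They are also preserved by the map which sends $\ell$ to $1-\ell$ and reverses $b$. So we may assume that $k_0$ lies in layer $0$.

For $0\le\ell\le2N+2$, let $U_\ell$ be the set of variables in layer $\ell$ whose word begins with the last $\max\{h-\ell,0\}$ letters of the word of $k_0$. Then $|U_\ell|=2^{\min\{\ell,h\}}$. Let $\phi_\ell\in\R^p$ be the indicator of $U_\ell$, scaled to unit norm.

For $\ell\le2N+1$, the restrictions of $\phi_\ell$ and $\phi_{\ell+1}$ to the variables of operator $(\ell,c)$ have equal norms. Indeed, for $\ell<h$ the operator either meets neither set, or contains one variable of $U_\ell$ and two of $U_{\ell+1}$. For $\ell\ge h$, it contains two of each. When these restrictions are nonzero, let $F_{\ell,c}$ be the rank-one partial isometry which maps the restriction of $\phi_{\ell+1}$ to that of $\phi_\ell$. Set $F_{\ell,c}=0$ in all other cases. Let $F_{(1)}$ and $F_{(2)}$ be the direct sums over the two groups, and let $T=F_{(2)}F_{(1)}$. Then
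\[
(T^*)^j\phi_0=\phi_{2j}\qquad\text{for }0\le j\le N+1 .
\]

For a vector $y^*$ to be chosen, define each $A_i$ by $\mathrm{out}=F_i(\mathrm{in})$, with $x$ replaced by $x-R_iy^*$ in \eqref{eq:waves}. Then $(y^*,0)$ is a primal-dual solution. Put $\tilde s^\nu=\tau^{-1/2}s^\nu-\tau^{1/2}y^*$. In \eqref{eq:fixed}, the first group has input $\tilde s^\nu$ and the second has input $F_{(1)}\tilde s^\nu$. Hence
\[
\tau^{1/2}(x_{(1)}^\nu-x_{(2)}^\nu)=\tfrac12(\mathrm{Id}-T)\tilde s^\nu .
\]
By induction, $\tilde s^N=Q(T)\tilde s^0$ for a polynomial $Q$ of degree at most $N$. It satisfies $Q(1)=1$ and depends only on the coefficients $\gamma_{\nu j}$.

Write $(1-X)Q(X)=\sum_{j=0}^{N+1}c_jX^j$. Differentiating at $X=1$ gives $\sum_jjc_j=-1$. Choose $y_k^*=-\sign(c_j)$ for $k\in U_{2j}$, and $y_k^*=0$ elsewhere. Then $[\bv z^*]_\infty\le1$. Since $\tau_k\ge\tau_{k_0}$ and $|U_{2j}|^{1/2}\ge2j$ for $j\le N+1$,
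\[
(x_{(1)}^N-x_{(2)}^N)_{k_0}=\frac1{2\sqrt{\tau_{k_0}}}\sum_jc_j\ip{\phi_{2j}}{\tilde s^0}\ge\frac12\sum_j|c_j|\,|U_{2j}|^{1/2}\ge\sum_jj|c_j|\ge1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose operators $i$ and $i'$ share variable $k$. By \eqref{eq:waves},
\begin{equation}\label{eq:mismatch}
\norm{\mathrm{in}_{ik}-\mathrm{out}_{i'k}}\le\delta_k:=2\sqrt{\tau_k}\,|\PQ\bv x|_k+\frac2{\sqrt{\tau_k}}|\PP\bv w|_k .
\end{equation}
A collection of graph pairs is a primal-dual solution exactly when all these differences vanish. We build the instance from chains and a binary tree. Any output which we do not specify is zero.

\emph{Chains.} A chain consists of two operators which share a variable in $\R^{4N}$. It depends on orthonormal vectors $e_1,\dots,e_{2N}$ and receives a scalar $c_0$. For $1\le j\le2N$, let $c_j$ be the $e_j$-coordinate of an input on the shared variable. We use the input of the first operator when $j$ is even, and that of the second when $j$ is odd. On this variable, the first operator outputs the sum of $c_je_{j+1}$ over even $j$ with $0\le j<2N$. The second outputs the same sum over odd $j$.

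In a \emph{source}, $c_0$ is the constant $N^{-1/2}$, and the first operator also outputs $N^{-1/2}-c_{2N}$ on a scalar variable. In the \emph{sink}, $c_0$ is the input of the first operator on a scalar variable.

\emph{The tree.} We take $2^h$ sources, whose scalar variables form level $0$. For $j=1,\dots,h$, we pair up the variables of level $j-1$. Each pair enters an operator which outputs the sum of these two inputs, divided by $\sqrt2$, on a new scalar variable of level $j$. The single variable of level $h$ enters the sink. This gives $p=3\cdot2^h$ and $\hat p\le3$.

Variables of level $j$ have weight $\tau_k=2^{j(1/r-1/q)}$. The vector variables of the sources have weight one, and that of the sink has the weight of level $h$. All the maps just described are nonexpansive, so they define maximal monotone operators.

There is a solution with $c_j=N^{-1/2}$ throughout each source, in which all other inputs and outputs vanish. On the vector variable of a source, each input and output has norm one, so $|\bv z^*|_k=1$. Elsewhere $|\bv z^*|_k=0$.

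\emph{The resisting oracle.} We choose the vectors of each chain while the method runs. At the $j$th call to either operator of the chain, we pick $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $\R^{4N}$-components of the first $j$ call vectors. This is possible since $j\le2N$. Any remaining $e_j$ are chosen at the end, orthogonal to the earlier ones and to all call vectors.

On each variable, the equation $Dx+w=b$ reads
\[
(D+\tau)\,\mathrm{in}+(D-\tau)\,\mathrm{out}=2\tau^{1/2}b .
\]
The output of a chain operator is orthogonal to the directions in which it reads its input. So each coordinate which it reads is a multiple of the corresponding coordinate of $b$. At the $j$th call, the coordinates with index at least $j$ therefore vanish, and the reply depends only on $e_1,\dots,e_j$. Thus all replies are consistent with the final instance. Moreover, the pairs returned by the method have $c_{2N}=0$ in every chain.

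\emph{The residual.} Let $\varepsilon=\max\{[\PQ\bv x]_q,[\PP\bv w]_r\}$. Level $j$ contains a fraction $2^{-j}/3$ of the variables. By H\"older's inequality, the mean of $\delta_k$ over level $j$ is at most
\[
2\cdot2^{j(1/r-1/q)/2}(3\cdot2^j)^{1/q}\varepsilon+2\cdot2^{j(1/q-1/r)/2}(3\cdot2^j)^{1/r}\varepsilon\le12\cdot2^{j(1/2-\theta)}\varepsilon .
\]
The same bound with $j=h$ holds for $\delta_k$ on the vector variable of the sink.

Every source outputs $N^{-1/2}$ on level $0$. The mean output on level $j$ is $\sqrt2$ times the mean input received on level $j-1$. By \eqref{eq:mismatch}, the scalar $c_0$ of the sink therefore satisfies
\[
2^{-h/2}c_0\ge N^{-1/2}-12\varepsilon\sum_{j=0}^h2^{-j\theta}.
\]
In the sink, $c_0=\sum_{j=1}^{2N}(c_{j-1}-c_j)$. The odd terms are $N$ coordinates of one of the two differences in \eqref{eq:mismatch}, up to sign, and the even terms are $N$ coordinates of the other. Hence
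\[
c_0\le2\sqrt N\cdot12\cdot2^{h(1/2-\theta)}\varepsilon .
\]
Combining the last two inequalities proves the theorem.
\end{proof}

\end{document}
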